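# Error Probability Bounds for Binary Relay Trees When the Sensor Failure Probability Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider balanced binary relay trees with one-bit messages and $N$ independent sensors. Each sensor works with probability $p$, and a working sensor errs with probability $(1-\eta)/2$. We determine the cost of not knowing $p$. Suppose first that all nodes on a level use the same, arbitrary, randomized rule, that the rules depend on neither $p$ nor $N$, and that the error probability has decay exponent $\sqrt N$ for all small $p$. We prove that there is a critical margin $\eta_c\in(0,1)$. For $\eta>\eta_c$, the coefficient of $\sqrt N$ can be of order $p^{1/2}$, as if $p$ were known. For $\eta<\eta_c$, it is at most $p^{\kappa/2-o(1)}$ as $p\to0$, where $\kappa=1/\log_2(\sqrt5-1)\approx3.27$. Replacing missing messages by coin flips attains this power. We then show that the loss disappears if sensors may be switched off or used as pilots. A strategy that knows neither $p$ nor $\eta$ then attains the optimal exponent $\sqrt{Np\eta^\kappa}$, up to constants, for all $p$ and all $\eta$ bounded away from $1$.

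## 1. Introduction

In *decentralized detection* [1], [2], a fusion center must choose between two hypotheses using only short summaries of what $N$ sensors have observed.

How fast its error probability $P_N$ vanishes depends on the network. The decay is exponential in the parallel architecture [2] and in trees of bounded height [3], and it is sub-exponential in tandems [4]. For balanced binary relay trees with one-bit messages, likelihood-ratio fusion gives $\log P_N^{-1}=\Theta(\sqrt N)$ [5]. Kanoria and Montanari [6] proved sub-exponential decay on regular trees for all one-bit rules.

Such trees also occur in circuit theory as read-once amplifiers. The exponent $\sqrt N$ goes back to Moore and Shannon [7]. Valiant [8] amplified a margin $\eta$ to a constant with $O(\eta^{-\kappa})$ inputs, and Boppana [9] proved this optimal. Dubiner and Zwick [10] combined the two lower bounds.

Zhang, Pezeshki, Moran, Howard, and Chong [11] introduced *crummy* sensors, which stay silent with probability $q_0=1-p$. They found that the exponent $\sqrt N$ survives for every $q_0<1$, and they extended the analysis to node and link failures in [12]. In both papers, the rule used at each level is computed from $q_0$. In a deployed network, however, $q_0$ is seldom known, and it grows with age.

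In this paper, we ask how much of that performance can be kept by rules that do not know $q_0$. We prove two results.

- Suppose that, as in [11], the nodes on each level are identical and their rules do not depend on $N$. Then the best coefficient of $\sqrt N$ that can be guaranteed for all small $p$ falls from order $p^{1/2}$ to $p^{\kappa/2+o(1)}$ when $\eta$ drops below a critical value (Theorems 1 and 3). Below that value, a failed sensor is as harmful as one that reports noise, even though its parent can see that it has failed.
- If sensors may be given different roles, one strategy is order-optimal for all $p$ and all $\eta$ bounded away from $1$ (Theorem 2).

The first result rests on a rigidity property of the decision threshold as a function of a complex failure probability. It is related in spirit to the near-constancy phenomena of branching processes [13]. The second combines Valiant's fixed point with pilot signals, a standard device in communications. We know of no earlier bounds for these trees with $q_0$ unknown.

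## 2. Problem Formulation

The hypotheses $H_0$ and $H_1$ are equally likely. The $N$ sensors are the leaves, at level $0$, of a balanced binary tree. Each fails with probability $q_0=1-p<1$, independently of everything else. Given the hypothesis, working sensors observe independent bits with Type I and Type II error probabilities
$$\alpha_0=\beta_0=(1-\eta)/2,\qquad 0<\eta<1.$$

A non-leaf node that receives nothing is silent. Otherwise it must send one bit, so silence cannot serve as a third symbol. A *strategy* assigns a rule to every node. A rule may use private randomness and may depend on which children were heard. A sensor may randomize its bit, or be switched off in advance. The fusion center guesses if it hears nothing.

Let $P_N$ be the sum of the two error probabilities at the fusion center. With $\log$ taken to base $2$, put
$$E(q_0)=\liminf_{N\to\infty}\frac{\log P_N^{-1}}{\sqrt N},\qquad \psi=\frac{\sqrt5-1}2,\qquad \lambda=2\psi,\qquad \kappa=\frac1{\log\lambda}.$$

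A strategy is *level-wise* if all sensors are on, all nodes on each level use the same rule, and the rules do not depend on $N$. It is *blind* if the rules do not depend on $q_0$. They may depend on $\eta$. The strategy of [11] is level-wise but not blind.

Consider a level-wise strategy. Any randomization at the sensors can be moved to level $1$. Let $q_k$ be the probability that a node at level $k$ is silent, and let $x_k$ be the probability that it sends $1$ given that it is not silent. Then $q_{k+1}=q_k^2$ and $x_{k+1}=f_k(x_k,q_k)$, where
$$f_k(x,q)=\frac{1-q}{1+q}\,g_k(x)+\frac{2q}{1+q}\,\ell_k(x).\tag{1}$$
Here
$$g_k(x)=u_k(1-x)^2+2v_kx(1-x)+w_kx^2,\qquad u_k,v_k,w_k\in[0,1],$$
describes the response to two messages. The response to a lone message is an affine map $\ell_k:[0,1]\to[0,1]$, whose slope we denote by $s_k$.

The orbits under $H_0$ and $H_1$ are $x_k^-=\alpha_k$ and $x_k^+=1-\beta_k$. We put $\Delta_k=x_k^+-x_k^-$. For $N=2^k$ we have $P_N=q_k+(1-q_k)(\alpha_k+\beta_k)$. The term $q_k=q_0^N$ is negligible on the scale $\sqrt N$.

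Write $T_k=(1-q_k)/(1+q_k)$, and let $g[x,x']$ denote the difference quotient of $g$. Any two orbits satisfy
$$x_{k+1}-x'_{k+1}=\big(T_k\,g_k[x_k,x_k']+(1-T_k)s_k\big)(x_k-x_k').\tag{2}$$
Since $|g_k'|\le2$ on $[0,1]$, the factor in (2) has modulus at most $1+T_k$. Also, $T_i\le\frac12\ln(1/q_i)$. Hence
$$\sum_{i<k}T_i\le\tfrac12\ln(1/q_k),\qquad |\Delta_k|\le\eta\prod_{i<k}(1+T_i)\le\frac{\eta}{\sqrt{q_k}}.\tag{3}$$

## 3. The Evolution of the Error Probabilities and the Decision Threshold

Let $G_\wedge(x)=x^2$ and $G_\vee(x)=2x-x^2$ be the AND and OR maps. A sequence of these maps is *$D$-balanced* if the numbers of ANDs and ORs in every interval differ by at most $D$. We begin by finding a region from which errors decay quickly.

*Proposition 1:* For each $D\ge1$ there is $\delta\in(0,1/4)$ with the following property. Suppose that $(G_i)$ is $D$-balanced, $e_i\in[0,1]$, $e_0\le\delta$, and $e_{i+1}\le G_i(e_i)+\delta^{2^{i/2}}$. Then $e_i\le2^{-2^{i/2}}$ for all $i$.

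*Proof.* Let $n_i$ count the ANDs among $G_0,\dots,G_{i-1}$, so that $|n_i-i/2|\le D/2$. Let $\rho_i\le D$ be the length of the final run of ORs among them. Put
$$\epsilon_i=4^{\rho_i-2D-1}\,2^{-2^{n_i+D}}.$$
At an AND we have $\epsilon_i^2\le\epsilon_{i+1}/4$, and at an OR we have $2\epsilon_i=\epsilon_{i+1}/2$. If $\delta$ is small in terms of $D$, then $\delta\le\epsilon_0$ and $\delta^{2^{i/2}}\le\epsilon_{i+1}/2$ for all $i$. Induction gives $e_i\le\epsilon_i\le2^{-2^{i/2}}$. ∎

Call a blind level-wise strategy *admissible* if $E(q_0)>0$ throughout some interval $[q_*,1)$. We fix such a strategy for the rest of this section. Unless stated otherwise, constants and the meaning of "large $k$" may depend on the strategy, but not on $q_0$.

On $[q_*,1)$ the function $\Delta_k$ has no zero, since the two orbits would coincide from then on. By continuity it has a constant sign, which is positive for large $k$. After exchanging the names of the two messages on finitely many levels, we may assume that $\Delta_k>0$ for all $k$. Letting $q_0\to1$ in (2) then shows that
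$$0\le s_k\le1.$$

The rate $\sqrt N$ leaves little freedom in the response to two messages.

*Proposition 2:* There are $D$, $c>0$, and a $D$-balanced sequence $(G_k)$ such that the coefficients of $g_k-G_k$ are $O(2^{-c2^{k/2}})$. Moreover, put $a_k=\log\alpha_k^{-1}$ and $b_k=\log\beta_k^{-1}$. If $k$ is large, $q_k\le1/3$, and $G_k=G_\wedge$, then
$$a_{k+1}\le2a_k+2,\qquad b_{k+1}\le b_k+2.\tag{4}$$
If $G_k=G_\vee$, the same holds with $a$ and $b$ exchanged.

*Proof.* Take $q_0=q_*$. For large $k$, both $a_k$ and $b_k$ are at least $c2^{k/2}$. They are finite because the two hypotheses have the same null events. Whenever $q_k\le1/3$, equation (1) gives
$$\alpha_{k+1}\ge\tfrac12g_k(\alpha_k),\qquad \beta_{k+1}\ge\tfrac12\big(1-g_k(1-\beta_k)\big).\tag{5}$$
Thus $u_k\le4\alpha_{k+1}$ and $1-w_k\le4\beta_{k+1}$ for large $k$. In particular, $u_k\le1/2\le w_k$.

Set $G_k=G_\wedge$ if $v_k\le1/2$, and $G_k=G_\vee$ otherwise. In the first case, $g_k(x)\ge x^2/2$ and $1-g_k(1-x)\ge x/2$ on $[0,1]$. With (5), this gives (4) for every $q_0$. The second case is symmetric.

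Return to $q_0=q_*$, and let $n_k$ count the ANDs among $G_0,\dots,G_{k-1}$. By (4), each of the sequences $a_k2^{-n_k}$ and $b_k2^{n_k-k}$ grows by a factor of at most $1+O(2^{-k/2})$ per step. Both therefore converge. Their product is at least $c^2$, so both limits are positive. It follows that $2^{n_k}$ and $2^{k-n_k}$ are both $\Omega(2^{k/2})$. Hence $n_k-k/2$ is bounded, which proves balance.

It also follows that $a_{k+1}/a_k\to2$ along the AND levels. There, (5) gives $v_k\le2\alpha_{k+1}/\alpha_k\le\sqrt{\alpha_k}$ for large $k$. In the same way, $1-v_k\le\sqrt{\beta_k}$ on the OR levels. ∎

Let $\delta$ be given by Proposition 1 for this $D$. On $[0,1]$ we have $|f_k(x,q_k)-g_k(x)|\le2q_k$. Hence, for large $k$, every orbit satisfies
$$q_k\le\delta/4\ \text{ and }\ x_k\le\delta\quad\Longrightarrow\quad x_{k+i}\le2^{-2^{i/2}}\ \text{ for all }i\ge0.\tag{6}$$
The same holds for $1-x_k$. Between these two regions lies a threshold, which we first locate when there are no failures.

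*Proposition 3:* For large $k$ there are $y_k\in[\delta,1-\delta]$ with $y_{k+1}=g_k(y_k)$. Infinitely many of them lie in $[1/4,3/4]$.

*Proof.* Start the recursion $x_{k+1}=g_k(x_k)$ at a large level. Consider the starting points whose orbits enter $[0,\delta)$, and those whose orbits enter $(1-\delta,1]$. These sets are open and nonempty, and they are disjoint by (6). Since $[0,1]$ is connected, some point belongs to neither. Let $(y_k)$ be its orbit.

Suppose that $y_k$ eventually avoids $[1/4,3/4]$. For large $k$ it cannot jump across this interval, so by symmetry we may assume that eventually $y_k<1/4$. Since $y_k\ge\delta$, we then have $y_{k+1}\le0.3y_k$ on large AND levels and $y_{k+1}\le3y_k$ on large OR levels. Balance gives $y_k\to0$, a contradiction. ∎

Put $m_k=\min(y_k,1-y_k)\ge\delta$ and $r_k=m_k^2/24$. By Proposition 2, for large $k$,
$$m_k^2/2\le m_{k+1}\le3m_k,\qquad\text{and hence}\qquad r_k^2\le r_{k+1}.\tag{7}$$
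Next we continue the threshold to complex silence probabilities.

*Proposition 4:* For large $k$ there are analytic functions $\sigma_k$ on $|q|<r_k$, real for real $q$, such that
$$|\sigma_k(q)-y_k|\le\frac{6|q|}{m_k},\qquad \sigma_{k+1}(q^2)=f_k(\sigma_k(q),q).\tag{8}$$
If $q_0\ge q_*$ and $q_k<r_k$, then $x_k^-<\sigma_k(q_k)<x_k^+$.

*Proof.* On the complex disc $|x-y_k|\le m_k/4$ we have $|G_k[x,y_k]|\ge7m_k/4$. For large $k$, it follows that $|g_k(x)-y_{k+1}|\ge m_k|x-y_k|$ there. We also have $|\ell_k-g_k|\le2$ on the disc, so $|f_k(x,q)-g_k(x)|\le5|q|$ for $|q|<r_k$.

Suppose that $\sigma_{k+1}$ is given and obeys the bound in (8). By (7),
$$|\sigma_{k+1}(q^2)-y_{k+1}|\le12|q|^2/m_k^2\le|q|.$$
Since $6|q|<m_k^2/4$, Rouché's theorem shows that $f_k(x,q)=\sigma_{k+1}(q^2)$ has exactly one root in the disc, counted with multiplicity. This root is analytic in $q$, is real for real $q$, and lies within $6|q|/m_k$ of $y_k$.

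Start with the constant function $y_K$ at level $K$ and apply this step downward. Then let $K\to\infty$. Montel's theorem and a diagonal argument give functions satisfying (8) on all large levels.

For real $q$ we have $\sigma_k(q)\in[3\delta/4,1-3\delta/4]$. Thus $g_k[x,\sigma_k(q)]\ge\delta/2$ for all $x\in[0,1]$ and large $k$. Since $s_k\ge0$ and $T_k\ge1/2$, equation (2) gives, for any orbit with $q_k<r_k$,
$$x_{k+1}-\sigma_{k+1}(q_{k+1})=\mu_k\big(x_k-\sigma_k(q_k)\big),\qquad\mu_k\ge\delta/4.\tag{9}$$
So an orbit never crosses the threshold. The last assertion follows because $x_k^-\to0$ and $x_k^+\to1$. ∎

Write $q_k=e^{-t}$. The threshold $\sigma_k(e^{-t})$ is determined by the rules above level $k$, and it has period $2\pi\mathrm i$ in $t$. The message probabilities are determined by the rules below, and we shall see that they are entire functions of $t$ with limited growth. The next proposition shows that two such functions can rarely be close.

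*Proposition 5:* For $r,\epsilon\in(0,1)$ there is $\theta(r,\epsilon)>0$ with the following property. Let $W$ be entire, with $W(0)=0$ and $|W(t)|\le e^{|t|-\operatorname{Re}t}$. Let $\sigma$ be analytic on $|q|<r$, with $|\sigma|\le1$. Suppose that
$$\big|W(t)-(1-e^{-t})(2\sigma(e^{-t})-1)\big|\le\theta(r,\epsilon)$$
for all real $t$ with $e^{-t}\in[r/4,r/2]$. Then $|\sigma'(0)|\le\frac12+\epsilon$ and $|\sigma''(0)|,|\sigma'''(0)|\le\epsilon$.

*Proof.* Both classes of functions are compact, by Montel's theorem. It therefore suffices to prove the conclusion with $\epsilon=0$ when the displayed difference is zero.

Put $S(q)=(1-q)(2\sigma(q)-1)$. By the identity theorem, $W(t)=S(e^{-t})$ on the half-plane $\operatorname{Re}t>\ln(1/r)$. Hence $W$ has period $2\pi\mathrm i$ everywhere, and $S$ extends to an entire function.

Choosing $|\operatorname{Im}t|\le\pi$ gives $|S(q)|\le e^\pi|q|^2$ for $|q|\ge1$. So $S$ is a polynomial of degree at most $2$. For real $q\ge1$ we have $|S(q)|\le q^2$, so the coefficient of $q^2$ has modulus at most $1$. Finally, $S(1)=W(0)=0$. Thus $\sigma$ is affine, with slope of modulus at most $1/2$. ∎

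Let $\Delta_k^*(r)$ be the supremum of $\Delta_k$ over all $q_0$ for which $q_k\in[r/4,r/2]$. When this gap is small, a node must move the threshold to nearly the same place whether it hears one child or two.

*Proposition 6:* For $m,\epsilon\in(0,1)$ there are an integer $M$ and numbers $r,\theta>0$, depending only on $m$ and $\epsilon$, such that the following holds for large $k$. If $m_k\ge m$ and $\Delta_i^*(r)\le\theta$ for $k-M\le i\le k$, then
$$|\ell_k(y_k)-y_{k+1}|\le\epsilon.$$

*Proof.* Choose $M$ with $(2/3)^M\le\epsilon/10$. Put $r=(3^{-M}m)^2/24$ and $\theta=\theta(r,\epsilon/10)/2$. Let $k-M\le i\le k$. By (7), $r\le r_i$.

Put $n=2^i$ and $q_0=e^{-t/n}$. Conditioning on the set $J$ of working sensors below a node at level $i$ gives
$$W(t):=(1-q_i)(2x_i^--1)=\sum_{J\ne\emptyset}c_J(1-q_0)^{|J|}q_0^{\,n-|J|},\qquad|c_J|\le1.$$
Because the strategy is blind, the $c_J$ do not depend on $t$. So $W$ is entire, $W(0)=0$, and
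$$|W(t)|\le|q_0|^n\big(1+|e^{t/n}-1|\big)^n\le e^{|t|-\operatorname{Re}t}.$$
For large $k$, the condition $q_i\ge r/4$ implies $q_0\ge q_*$. Proposition 4 then gives $|x_i^--\sigma_i(q_i)|\le\theta$ for $q_i\in[r/4,r/2]$, and Proposition 5 applies. Writing
$$\sigma_i(q)=y_i+B_iq+c_2q^2+c_3q^3+\cdots,$$
we obtain $|B_i|\le0.6$, $|c_2|\le\epsilon/20$, and $|c_3|\le\epsilon/60$.

By (8),
$$(1+q)\,\sigma_{i+1}(q^2)=(1-q)\,g_i(\sigma_i(q))+2q\,\ell_i(\sigma_i(q)).$$
Comparing the coefficients of $q$ and of $q^3$ gives
$$\ell_i(y_i)-y_{i+1}=-\tfrac12g_i'(y_i)B_i,$$
$$B_{i+1}=-\tfrac12g_i''B_i^2+g_i'(y_i)(c_3-c_2)+g_i''B_ic_2+2s_ic_2.$$
For large $i$ we have $|g_i''|\le2.2$, so the second identity yields $|B_{i+1}|\le\frac23|B_i|+0.3\epsilon$. After $M$ steps, $|B_k|\le(2/3)^M+0.9\epsilon\le\epsilon$. The first identity completes the proof. ∎

Call an admissible strategy *lossy* if $\prod_{k\ge0}s_k=0$. In such a strategy, a message that travels up the tree alone is eventually forgotten.

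*Proposition 7:* There is an absolute constant $\eta_0>0$ such that every admissible strategy is lossy when $\eta\le\eta_0$.

*Proof.* Apply Proposition 6 with $m=1/4$ and $\epsilon=1/16$, and put $\eta_0=\theta\sqrt r/2$. By (3), $\Delta_i^*(r)\le\theta$ for all $i$.

For the infinitely many $k$ with $y_k\in[1/4,3/4]$, we have
$$|y_{k+1}-y_k|=y_k(1-y_k)+o(1)\ge3/16-o(1).$$
Hence $|\ell_k(y_k)-y_k|\ge1/10$ infinitely often. An affine self-map of $[0,1]$ with slope $s\ge0$ moves no point by more than $1-s$. So $s_k\le9/10$ infinitely often. ∎

## 4. Error Probability Bounds

Let $h$ be the binary entropy function in nats. We use two results of Boppana. The first ([9]; see [14] for a short proof) is
$$2x\,h(x)\le\lambda\,h(x^2),\qquad0\le x\le1.\tag{10}$$
For the second [9], consider a read-once AND/OR formula with $n$ independent inputs, each equal to $1$ with probability $x$. The probability $F(x)$ that it outputs $1$ satisfies
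$$F'(x)\le n^{1/\kappa}\,h(F(x))/h(x).\tag{11}$$

Our benchmark is essentially the bound of Dubiner and Zwick [10], applied to the working sensors. We include a proof for completeness.

*Proposition 8:* Let $\eta\le\bar\eta<1$. Every strategy, even one that knows $p$, $\eta$, and $N$, satisfies
$$\log P_N^{-1}\le C\big(1+\sqrt{Np\eta^\kappa}\big),$$
where $C$ depends only on $\bar\eta$.

*Proof.* Reveal the set of working sensors to all nodes. The error is then minimized by deterministic monotone likelihood-ratio tests ([2]; see also [6, Lemma 3.4]). So we may assume that the root computes a constant, which has total error $1$, or a read-once AND/OR formula.

For a node $v$ of this formula, consider the product $\Pi_v=\ln(1/\alpha_v)\ln(1/\beta_v)$, as in [6], [7]. At an AND gate the first factors add, and the second factor is at most that of either child. OR gates are symmetric. Thus $\Pi_v$ is at most the sum of its values at the children.

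Put $\Phi(x)=\int_{1/2}^xdu/h(u)$. We have $\Phi(1-x)=-\Phi(x)$, and $\Phi(x)=-\ln\ln(1/x)+O(1)$ as $x\to0$. So $\ln\ln(1/x)+\Phi(x)$ is bounded above on $(0,1)$. If $n_v$ sensors below $v$ work, then (11) gives
$$\ln\Pi_v\le C+\Phi(1-\beta_v)-\Phi(\alpha_v)\le C+C\eta\,n_v^{1/\kappa}\le2C+C\eta^\kappa n_v.$$

Take the highest level $j\le\log N$ with $2^jp\eta^\kappa\le1$. It has at most $1+2Np\eta^\kappa$ nodes. On this level $n_v$ is binomial with mean at most $\eta^{-\kappa}$, so $e^{C\eta^\kappa n_v}$ has bounded mean. By Markov's inequality, $\Pi_{\rm root}=O(1+Np\eta^\kappa)$ with probability at least $1/2$. Finally, one of the two error probabilities is at least $\exp(-\sqrt{\Pi_{\rm root}})$. ∎

In particular, $E(q_0)=O(\sqrt p)$ for every strategy. Lossy strategies do much worse.

**Theorem 1.** *Every lossy admissible strategy satisfies $E(q_0)\le p^{\kappa/2-o(1)}$ as $p\to0$. In particular, this holds for every admissible strategy if $\eta\le\eta_0$.*

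*Proof.* Fix $r$ and $k_1$. If $k\to\infty$ with $q_k\ge r/4$, then $T_i\to0$ uniformly for $i<k_1$. By (2) and (3),
$$\limsup_k\Delta_k^*(r)\le\frac2{\sqrt r}\prod_{i<k_1}s_i.$$
The strategy is lossy, so $\Delta_k^*(r)\to0$ for every $r$. Proposition 6, with $m=\delta$, now gives $\ell_k(y_k)-y_{k+1}\to0$.

On an AND level, it follows that $s_ky_k\le\ell_k(y_k)=y_k^2+o(1)$. On an OR level, $s_k(1-y_k)\le1-\ell_k(y_k)=(1-y_k)^2+o(1)$. Put $d_k=G_k'(y_k)\ge2\delta$. Using (10) for the second inequality, we have in both cases
$$s_k\le(1+o(1))\frac{d_k}2,\qquad d_k\le(\lambda+o(1))\frac{h(y_{k+1})}{h(y_k)}.\tag{12}$$

Fix $\epsilon\in(0,\delta^2/24)$, let $p$ be small, and let $j$ be the first level with $q_j\le\epsilon$. Then $2^j=\Theta(1/p)$, with constants depending on $\epsilon$. By (3), $\sum_{i<j}T_i\le\ln(1/\epsilon)$. For large $i<j$, the factor in (2) is at most
$$s_i+2T_i\le\frac{d_i}2\Big(1+o(1)+\frac{2T_i}\delta\Big).$$
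The entropy ratios in (12) telescope, so
$$\Delta_j\le(\lambda/2)^j\,2^{o(j)}.$$

In particular, $\Delta_j\le\epsilon$ for small $p$. Let $K>j$ be the first later level with $\Delta_K>\epsilon$. For $j\le i<K$, Proposition 4 gives $|x_i^\pm-y_i|\le7\epsilon/\delta$. The factor in (2) is therefore at most $d_i+C\epsilon$, where $C$ depends only on $\delta$. Telescoping again and enlarging $C$, we get
$$\epsilon<\Delta_K\le C\Delta_j(\lambda+C\epsilon)^{K-j}\le2^{-j+o(j)}(\lambda+C\epsilon)^K.$$
Hence $K\ge(1-o(1))\,j/\log(\lambda+C\epsilon)$.

Proposition 4 also gives $\alpha_{K-1}\ge3\delta/4-\epsilon\ge\delta/2$. We iterate (4) from this level. Between levels $i$ and $k$ there are at most $(k-i+D)/2$ ANDs, so summing a geometric series gives $a_k=O(2^{(k-K)/2})$ for all $k\ge K$. Thus $E(q_0)=O(2^{-K/2})$, and
$$\liminf_{p\to0}\frac{\log E(q_0)}{\log p}\ge\frac1{2\log(\lambda+C\epsilon)}.$$
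Letting $\epsilon\to0$ proves the first assertion. The second follows from Proposition 7. ∎

A strategy that is not lossy meets the benchmark as soon as the sensors improve at all.

*Proposition 9:* Suppose that a strategy is admissible and not lossy at margin $\eta$. At any margin $\eta'>\eta$, the same strategy has $E(q_0)\ge c\sqrt p$ for some $c>0$ and all small $p$.

*Proof.* Let $\tilde x_k$ be the orbit starting at $(1+\eta')/2$. Let $j$ be the first level with $q_j<\delta^2/24$, so that $2^j=\Theta(1/p)$.

For $i<j$ we have $1-T_i\ge q_i\ge\delta^2/24$. Moreover, $s_i\to1$, and $g_i'\ge-o(1)$ on $[0,1]$. So there is $k_1$, independent of $p$, such that $g_i'\ge-(1-T_i)s_i$ for $k_1\le i<j$. On these levels the factor in (2) is at least $(1-T_i)^2s_i\ge q_i^2s_i$.

The first $k_1$ factors tend to $s_i>0$ as $p\to0$, and $\prod_{i<j}q_i\ge q_j\ge(\delta^2/24)^2$. Hence, for small $p$,
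$$\tilde x_j-\sigma_j(q_j)\ge\tilde x_j-x_j^+\ge c>0.$$
By (9), the distance from the threshold stays bounded below for any fixed number of further levels.

In the coordinate $\ln(x/(1-x))$, the maps $G_\wedge$ and $G_\vee$ have derivatives $2/(1+x)$ and $2/(2-x)$. Both exceed $1+\delta/4$ on $I=[\delta/2,1-\delta/2]$. So for small $p$, starting a fixed number of levels above $j$, each $f_i(\cdot,q_i)$ expands this coordinate on $I$ by at least $1+\delta/8$.

The threshold remains in $I$, and $\tilde x_i$ remains above it. Therefore $\tilde x_i>1-\delta/2$ at some level $i$ with $j\le i\le j+C$. By (6), $1-\tilde x_k\le2^{-2^{(k-j-C)/2}}$ for $k\ge j+C$. The argument under $H_0$ is symmetric. ∎

We turn to constructions. They use Valiant's observation [8] that the NAND map $1-x^2$ has a repelling fixed point at $\psi$. Suppose that $g_i(x)=1-x^2$, and that $\ell_i$ fixes $\psi$ and has slope $s\in[-1,1]$. Then $z_i=x_i-\psi$ satisfies
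$$z_{i+1}=\big[(1-T_i)s-T_i(\lambda+z_i)\big]z_i.\tag{13}$$

*Proposition 10:* Suppose that (13) holds for $i\ge j$, that $q_j\le1/7$, and that $z_j\ne0$. Put $\xi_k=1$ if $(-1)^{k-j}z_j>0$, and $\xi_k=0$ otherwise. There is an absolute constant $c>0$ such that
$$|x_k-\xi_k|\le2^{\,1-c\sqrt{2^{k-j}|z_j|^\kappa}}\qquad\text{for all }k\ge j.$$

*Proof.* We have $T_i\ge3/4$ and $\lambda+z_i\ge\psi$. So the bracket in (13) is at most $-1/5$, and the signs of the $z_i$ alternate. The modulus of the bracket is also at least $\lambda-|z_i|-6q_i$.

Let $\delta_1$ be the constant of Proposition 1 for $D=1$. The second iterate of $1-x^2$ is the increasing map $x+x(1-x)(x^2+x-1)$, which moves points away from $\psi$. So some fixed number $M$ of iterations takes $\{|x-\psi|\ge1/10\}$ to within $\delta_1/2$ of $\{0,1\}$.

Skipping a bounded number of levels reduces $|z_j|$ by at most a constant factor. We may therefore assume that $q_j\le\min(\delta_1/4,1/200)$, and that any $M$ later steps of (13) differ from $M$ pure NAND steps by at most $\delta_1/2$.

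Until $|z_i|$ first reaches $1/10$, it grows by a factor of at least $1.1$ per level. So $\sum(|z_i|+6q_i)$ is bounded over these levels, and $|z_i|\ge c\lambda^{i-j}|z_j|$ on them. Consequently there is a level $K$ with
$$2^{K-j}\le C|z_j|^{-\kappa},\qquad|x_K-\xi_K|\le\delta_1.$$
The errors $e_i=|x_i-\xi_i|$ satisfy $e_{i+1}\le G_i(e_i)+2q_i$, where $G_i$ alternates between AND and OR. Proposition 1 gives the claim for $k\ge K$. For $k<K$ it is trivial if $c$ is small. ∎

*Proposition 11:* There is a blind level-wise strategy with $E(q_0)\ge c(p\eta)^{\kappa/2}$ for all $p$ and $\eta$. If $p$ is known, there is a level-wise strategy with $E(q_0)\ge c\sqrt{p\eta^\kappa}$. The constant $c>0$ is absolute.

*Proof.* Each sensor changes a $0$ to a $1$ with probability $2\psi-1$, which makes $z_0=\pm(1-\psi)\eta$. Let $j$ be the first level with $q_j\le1/7$, so that $2^j=O(1/p)$.

In the blind strategy, a node that hears only one child replaces the missing input by a coin that equals $1$ with probability $\psi$. Every node then applies NAND. Thus $\ell_i(x)=1-\psi x$, and the bracket in (13) is at most $-\psi$. Since $\psi^\kappa=2^{1-\kappa}$,
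$$2^{-j}|z_j|^\kappa\ge2^{-\kappa j}|z_0|^\kappa\ge c(p\eta)^\kappa.$$
Exchange the names of the messages on odd levels and apply Proposition 10.

If $p$ is known, nodes up to level $j$ forward the left message if there is one, and the right message otherwise. Then $z_j=z_0$. Above level $j$ we proceed as before. ∎

The blind strategy above loses because it attenuates lone messages. Forwarding them unchanged also preserves $\psi$, and it gives
$$z_{i+1}=\big[1-T_i(\sqrt5+z_i)\big]z_i.\tag{14}$$
Now, however, the overall gain has a sign that depends on $q_0$, and for some $q_0$ it vanishes to first order. We measure the sign with a pilot. We avoid the zeros by running four copies with different sensor densities.

**The pilot strategy.** Let $\epsilon$ be a small absolute constant, and let $N=2^k\ge64$. The eight subtrees rooted at level $k-3$ form four sibling pairs, which we index by $\nu\in\{5,6,7,8\}$. Each pair has a *data* subtree and a *pilot* subtree.

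1. In pair $\nu$, only $\nu$ of the eight sensors below each level-$3$ node are switched on.
2. A data sensor sends $1$ with probability $\psi+\epsilon$ if it observes $1$, and with probability $\psi-\epsilon$ otherwise. A pilot sensor ignores its observation and sends $1$ with probability $\psi+\epsilon$.
3. Nodes on levels $1$ to $3$ forward the left message if there is one, and the right message otherwise.
4. Nodes on levels $4$ to $k-3$ forward a lone message, and apply NAND to two messages.
5. The parent of pair $\nu$ computes $V_\nu$, which is $1$ exactly when it receives two equal bits.
6. The top two levels compute $(V_5\wedge V_6)\vee(V_7\wedge V_8)$, reading a missing input as $0$.

**Theorem 2.** *The pilot strategy depends on neither $p$ nor $\eta$. There are absolute constants $c,C>0$ such that, for all $N\ge64$, all $p\in(0,1]$, and all $\eta\in(0,1)$,*
$$\log P_N^{-1}\ge c\sqrt{Np\eta^\kappa}-C.$$

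*Proof.* Write $q_0=e^{-\tau}$. In pair $\nu$ we have $T_i=\tanh(\nu2^{i-4}\tau)$ for $i\ge3$. Call $\nu$ *bad* if $|1-\sqrt5\,T_i|<2\epsilon$ for some $i\ge3$. If $q_0=0$, no index is bad.

If two distinct indices $\nu$ and $\nu'$ were bad, then $\nu/\nu'$ would be within a factor $1+O(\epsilon)$ of a power of $2$. For small $\epsilon$ this is impossible. So at least three indices are good.

Fix a good $\nu$, and let $j\ge3$ be the first level with $q_j\le1/7$. Then $2^j=O(1/p)$. We may assume that $j\le k-3$, since otherwise $Np=O(1)$ and the claim is trivial. In the pilot subtree, $z_3=\epsilon$. In the data subtree, $z_3=\epsilon\eta$ under $H_1$ and $z_3=-\epsilon\eta$ under $H_0$.

For $3\le i<j$ we have $T_i<3/4$, so the bracket in (14) has modulus at most $1$. Hence $|z_i|\le\epsilon$ on these levels. Because $\nu$ is good, the bracket has the sign of $1-\sqrt5\,T_i$ and has modulus at least $\epsilon$. It is also at least $1-3T_i$.

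As in (3), $\sum_{3\le i<j}T_i\le\ln7$. So at most twelve of these levels have $T_i>1/6$, and the brackets on the other levels have product at least $7^{-6}$. Therefore
$$|z_j|\ge7^{-6}\epsilon^{12}|z_3|,$$
and the sign of $z_j/z_3$ is the same in the data and pilot subtrees.

Now apply Proposition 10 to both subtrees. Their roots send equal bits under $H_1$, and different bits under $H_0$, except with probability at most
$$4\cdot2^{-c\sqrt{Np\eta^\kappa}}+2q_0^{5N/64}.$$
The second term accounts for silence and is at most $2e^{-5Np/64}$. The final formula is correct whenever three of its four inputs are correct. A union bound completes the proof. ∎

## 5. Asymptotic Rates

We first combine the bounds for a fixed margin $\eta$. We then let both $p$ and $\eta$ vary with $N$.

### 5.1. Asymptotic decay rate

**Theorem 3.** *There is $\eta_c\in(0,1)$ with the following properties.*

1. *If $\eta>\eta_c$, some blind level-wise strategy has $E(q_0)=\Theta(p^{1/2})$ as $p\to0$. No strategy has a larger order.*
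2. *If $\eta<\eta_c$, every blind level-wise strategy that has $E(q_0)>0$ for all small $p$ satisfies $E(q_0)\le p^{\kappa/2-o(1)}$. Some such strategy has $E(q_0)=\Omega(p^{\kappa/2})$.*

*Proof.* Let $\mathcal S$ be the set of margins at which some blind level-wise strategy has $E(q_0)=\Omega(\sqrt p)$ as $p\to0$. Put $\eta_c=\inf\mathcal S$. Nodes at level $1$ can add noise to their inputs, so $\mathcal S$ is closed upward. By Theorem 1, $\eta_c\ge\eta_0>0$.

To see that $\eta_c<1$, alternate AND and OR, and forward lone messages. Each step multiplies $\alpha_i$ and $\beta_i$ by at most $1+T_i$. At the first level $j$ with $q_j\le\delta_1/4$, inequality (3) gives $\alpha_j,\beta_j\le4\alpha_0/\delta_1$. If $\alpha_0\le\delta_1^2/4$, Proposition 1 yields $E(q_0)\ge2^{-j/2}=\Omega(\sqrt p)$.

Part 1 now follows from Proposition 8.

For part 2, let $\eta<\eta_c$. If some admissible strategy were not lossy, Proposition 9 would place every $\eta'>\eta$ in $\mathcal S$. This contradicts the definition of $\eta_c$. So Theorem 1 applies to every admissible strategy, and Proposition 11 supplies the matching example. ∎

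The pilot strategy departs from the level-wise class in two ways. Its sensors have different roles, and its top three levels are special. The second feature alone would not help. Suppose that the top $M$ levels of a blind level-wise strategy, with $M$ fixed, are replaced by an optimal detector that knows $q_0$. That detector sees $2^M$ conditionally independent messages, so for $N=2^k$,
$$P_N\ge(1-|\Delta_{k-M}|)^{2^M}.$$
If it attains the rate $\sqrt N$ for all small $p$, then renaming messages so that every $\Delta_k$ is positive makes the underlying strategy admissible. Part 2 of Theorem 3 therefore still holds.

### 5.2. Asymptotically bad sensors

*Proposition 12:* Let $p=p_N$ and $\eta=\eta_N\le\bar\eta<1$. If $Np_N\eta_N^\kappa\to\infty$, then the pilot strategy has $P_N\to0$. Otherwise no sequence of strategies has $P_N\to0$, even if $p_N$ and $\eta_N$ are known.

*Proof.* The first assertion follows from Theorem 2. For the second, apply Proposition 8 along a subsequence on which $Np_N\eta_N^\kappa$ is bounded. ∎

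This condition is more restrictive than the condition $\eta_N=\omega(N^{-1/2})$ stated in [11, Prop. 8]. Likewise, the coefficient $\log(\alpha_0+\beta_0)^{-1}$ stated in [11, Prop. 6] cannot hold for small $p$. When the two-step inequality of [11] is iterated, its constants must be raised to growing powers, as is done in [12].

## 6. Conclusion

For level-wise strategies, the cost of not knowing the failure probability changes abruptly with the quality of the sensors. Above a critical margin, the coefficient of $\sqrt N$ keeps its optimal order $p^{1/2}$. Below it, the best power is $p^{\kappa/2}$, which coin flips already attain. With pilots and a few sensors switched off, ignorance of both parameters costs only a constant factor, for margins bounded away from $1$.

Our proof that $\eta_c>0$ uses compactness and gives no numerical value. The value of $\eta_c$, the behavior at $\eta=\eta_c$, and the removal of the $o(1)$ in Theorem 1 remain open.
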